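\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\WFR}{WFR}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb R}
\newcommand{\cone}{\mathscr C}
\newcommand{\Sg}{\mathfrak S}
\newcommand{\Hor}{\mathcal H}
\newcommand{\tc}{t_{\mathrm{cut}}}
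\newcommand{\ud}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Rigidity and regularity of Wasserstein-Fisher-Rao transport]{Rigidity and regularity of Wasserstein-Fisher-Rao transport on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wasserstein-Fisher-Rao (WFR) metric with length scale $\delta$ moves no mass farther than $\pi\delta/2$. We ask on which closed Riemannian manifolds its optimal maps between smooth positive densities are always continuous. Among manifolds of diameter larger than $\pi\delta/2$, we show that there is exactly one in each dimension $n\ge2$: the round sphere of radius $\delta$. At large scales there are many more. On a biquotient of a compact Lie group with a bi-invariant metric, WFR maps are smooth for all large $\delta$ if and only if the sectional curvature is positive. In that case the squared distance satisfies the strong Ma-Trudinger-Wang condition, which therefore holds on infinitely many homotopy types of simply connected $7$-manifolds. Last, we compare different scales through the cone. On a sphere of radius $R$, WFR is regular exactly when $R\le\delta/2$ or $R=\delta$.
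\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Unbalanced optimal transport compares positive measures by combining displacement with creation and destruction of mass. Its basic example is the Wasserstein-Fisher-Rao (WFR), or Hellinger-Kantorovich, metric \cite{CPSV,KMV,LMS}. The relative price of the two mechanisms is set by a length $\delta$. No mass travels farther than $\pi\delta/2$, and quadratic optimal transport is recovered as $\delta\to\infty$.

For standard optimal transport, regularity of optimal maps is governed by the Ma-Trudinger-Wang (MTW) tensor \cite{MTW,Loeper,KM1}. For the squared distance, the weak MTW condition implies nonnegative sectional curvature \cite{Loeper}, but it can fail on positively curved manifolds \cite{Kim}. It holds on biquotients of compact Lie groups \cite{LPZ}, and it was recently shown to imply convexity of the injectivity domains and H\"older continuity of optimal maps \cite{OAI}. Examples for the strong condition are scarcer. To our knowledge, the closed ones all come from rank one symmetric spaces, by quotients and small perturbations \cite{KM2,LV,DG,FRV2,DR}.

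The regularity theory of unbalanced transport was started by Gallou\"et, Ghezzi and Vialard \cite{GGV}. They reduced it to that of standard transport for the same cost, which for WFR is $-\log\cos^2(d/\delta)$. Using \cite{LL}, they found that the MTW condition for this cost fails in Euclidean space and holds on the spheres of radius $\delta$ and $\delta/2$. They asked about the other radii below $\delta$. They also proved that the weak MTW condition on the cone over a manifold implies the same condition for the WFR cost. The problem behind these results is to find the manifolds, and the scales, for which WFR is regular.

\textbf{Contributions and structure of the article.}
Section~\ref{SecCost} fixes the notation. In Section~\ref{SecRigid} we solve the problem whenever the finite range of transport plays a role, that is, when the diameter exceeds $\pi\delta/2$. Theorem~\ref{ThRigid} states that \emph{WFR is then regular only on the round sphere of radius $\delta$}. No assumption is made on the curvature, the topology or the cut locus. In particular, every small nontrivial perturbation of this sphere, even a rescaling, carries smooth positive densities whose optimal map is discontinuous.

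The other sections concern smaller diameters. Section~\ref{SecSmooth} gives a criterion for smoothness that allows conjugate cut points. In Section~\ref{SecCone} we show that the weak MTW condition on the cone passes from the scale $\delta$ to every scale $\delta'\ge2\delta$, and that it forces the base to have nonnegative cross-curvature (Theorem~\ref{ThCone}). The factor $2$ is optimal. This settles the question of \cite{GGV}: the regular radii are exactly $(0,\delta/2]\cup\{\delta\}$.

Our second main result, Theorem~\ref{ThBiq} in Section~\ref{SecBiq}, shows that the rigidity disappears at large scales. \emph{On a biquotient, WFR is smooth for all large $\delta$ if and only if the sectional curvature is positive.} Positive curvature is also equivalent there to the strong MTW condition for the squared distance. This applies to the Berger, Wallach, Aloff-Wallach, Eschenburg and Bazaikin spaces, and both conclusions persist for nearby metrics.

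\section{The Wasserstein-Fisher-Rao cost and its Ma-Trudinger-Wang tensor}\label{SecCost}

\subsection{Dual formulation and regularity}
Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$. For $\delta>0$ we put $\kappa=\delta^{-2}$ and
\[
c_\kappa(x,y)=-\frac1\kappa\log\cos\min\Big(\frac{d(x,y)}{\delta},\frac\pi2\Big),\qquad c_0=\frac12d^2.
\]
We write $\sn_\kappa r=\delta\sin(r/\delta)$, $\sn_0r=r$, $\cs_\kappa=\sn_\kappa'$, $\tn_\kappa=\sn_\kappa/\cs_\kappa$ and $\ct_\kappa=\cs_\kappa/\sn_\kappa$. For positive measures $\rho_0,\rho_1$,
\begin{align*}
\WFR_\delta^2(\rho_0,\rho_1)&=\min_{\gamma\ge0}\ \KL(\gamma_0,\rho_0)+\KL(\gamma_1,\rho_1)+2\kappa\int c_\kappa\ud\gamma\\
&=\sup\ \int(1-e^{-z_0})\ud\rho_0+\int(1-e^{-z_1})\ud\rho_1 .
\end{align*}
Here $\gamma_0,\gamma_1$ are the marginals of $\gamma$, and the supremum is over continuous pairs with $z_0(x)+z_1(y)\le2\kappa c_\kappa(x,y)$. We use three facts.
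\begin{itemize}
\item[(a)] $\WFR_\delta$ is continuous for weak convergence of measures \cite{LMS}.
\item[(b)] For positive continuous densities, the supremum is attained by a unique pair of Lipschitz functions, which are $2\kappa c_\kappa$-conjugate to each other \cite[Section~2.2]{GGV}.
\item[(c)] A feasible pair is optimal if some plan concentrated on $\{z_0+z_1=2\kappa c_\kappa\}$ has marginals $e^{-z_i}\rho_i$. Indeed, the two functionals then take the same value.
\end{itemize}

\begin{definition}
$\WFR_\delta$ is \emph{regular} on $M$ if, for all smooth positive densities, the optimal potential $z_0$ is $C^1$, that is, the optimal map is continuous. It is \emph{smooth} on $M$ if, for all such densities, the potentials are $C^\infty$ and the optimal map is a diffeomorphism.
\end{definition}

\subsection{The Hessian of the cost}
Let $e\in T_xM$ be a unit vector, $\tc(e)$ its cut time, and $0<r<\tc(e)$. Let $H=H(re)$ be the Hessian at $x$ of $d(\cdot,\exp_x re)$, and $\Pi$ the orthogonal projection on $e^\perp$. For $\xi\in T_xM$, let $J$ be the Jacobi field along $\exp_x(te)$ with $J(0)=\Pi\xi$ and $J(r)=0$. We set
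\[
\xi_0=\ip\xi e,\qquad \mu=|J'(r)|.
\]
Then $H\xi=-J'(0)$, so that $|H\xi|\le C\mu$, and $\partial_rH(\xi,\xi)=-\mu^2$. If $\sec\ge\kappa$, the comparison theorems \cite{CE} give
\begin{equation}\label{EqRauch}
H\le\ct_\kappa(r)\,\Pi,\qquad|\Pi\xi|\le\sn_\kappa(r)\,\mu .
\end{equation}

Write $p\in T_xM$ as $p=\tn_\kappa(r)e$ with $0\le r<\pi\delta/2$. The $c_\kappa$-exponential is $Y(x,p)=\exp_x(re)$. We set
\[
I_x=\{p: r<\tc(e)\},\qquad \bar I_x=\{p:r\le \tc(e)\}.
\]
Since $\tc$ is continuous, $\bar I_x$ is the closure of $I_x$ and $I_x$ is the interior of $\bar I_x$. For $p\in\bar I_x$ and $y=Y(x,p)$, the first variation formula gives
\begin{equation}\label{EqFV}
c_\kappa(\exp_x\xi,y)\le c_\kappa(x,y)-\ip p\xi+O(|\xi|^2).
\end{equation}
Suppose that $u\in C^1$ and that $u+c_\kappa(\cdot,y)$ is minimal at $x$. By \eqref{EqFV}, the minimizing geodesic from $x$ to $y$ is then unique, $\nabla u(x)\in\bar I_x$, and $y=Y(x,\nabla u(x))$.

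For $p\in I_x$, the Hessian at $x$ of $c_\kappa(\cdot,Y(x,p))$ is
\begin{equation}\label{EqA}
A(x,p)=\Id+\kappa\,p\otimes p-F(p),\qquad F(p)=\Pi-|p|H(re).
\end{equation}
We define
\[
\Sg_\kappa(\xi,\eta)=\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}F(p+t\eta)(\xi,\xi).
\]
Up to a positive factor, the cross-curvature of $c_\kappa$ is $-D^2_pA[\eta,\eta](\xi,\xi)=\Sg_\kappa(\xi,\eta)-2\kappa\ip\xi\eta^2$. The weak (resp.\ strong) MTW condition asks that it be nonnegative (resp.\ positive) for nonzero $\xi\perp\eta$. Let $\mathrm{Rm}$ be the curvature tensor. The expansion $H=\Pi/r-\frac r3\mathrm{Rm}(\cdot,e)e+O(r^2)$ gives
\begin{equation}\label{EqDiag}
\Sg_\kappa(\xi,\eta)=\tfrac23\big(\sec(\xi,\eta)-\kappa\big)|\xi\wedge\eta|^2\qquad\text{at }p=0 .
\end{equation}

\section{Rigidity when the diameter exceeds the range of transport}\label{SecRigid}

\begin{theorem}[Rigidity]\label{ThRigid}
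Assume that $\diam M>\pi\delta/2$. Then $\WFR_\delta$ is regular on $M$ if and only if $M$ is isometric to the round sphere of radius $\delta$.
\end{theorem}

The MTW condition says that $F(\cdot)(\xi,\xi)$ is convex in the directions orthogonal to $\xi$. At the end of the range of transport this function becomes one-homogeneous. Homogeneity supplies convexity in the missing direction, and this forces the function to vanish.

\subsection{Necessary conditions for regularity}
The next statement adapts to WFR arguments of Loeper \cite{Loeper} and of Figalli, Rifford and Villani \cite{FRV1}. The strict concavity of the dual problem takes care of the unboundedness of the cost.

\begin{proposition}\label{PrNec}
Assume that $\WFR_\delta$ is regular on $M$. Then every $I_x$ is convex, $F(\cdot)(\xi,\xi)$ is convex on every segment of $I_x$ orthogonal to $\xi$, and $\sec\ge\kappa$.
\end{proposition}

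\begin{proof}
By scaling we take $\delta=1$. Write $c=c_1$ and $\cos_+=e^{-c}$. In the variables $h=e^{-z_0/2}$ and $k=e^{-z_1/2}$, the dual problem is to maximize
\[
\mathcal T(h,k)=\int(1-h^2)\ud\rho_0+\int(1-k^2)\ud\rho_1\quad\text{subject to}\quad h(x)k(y)\ge\cos_+(x,y).
\]
Fix $\bar x\in M$. For $p\in T_{\bar x}M$ put $y_p=Y(\bar x,p)$ and $m_p=c(\bar x,y_p)-c(\cdot,y_p)$. Given $p_0,p_1\in\bar I_{\bar x}$, define the positive continuous functions
\[
h=\max\big(e^{m_{p_0}},e^{m_{p_1}},\tfrac12\big),\qquad k(y)=\max_x\frac{\cos_+(x,y)}{h(x)}.
\]

\textbf{Step 1: $h$ is a uniform limit of $C^1$ potentials.}
Let $\sigma(x)$ be $y_{p_0}$, $y_{p_1}$ or $x$, according to the first term that attains the maximum in $h(x)$. Then $h(x)k(\sigma(x))=\cos_+(x,\sigma(x))$. By (c), the pair $(h,k)$ is optimal for $\rho_0=h^{-2}\vol$ and $\rho_1=k^{-2}\sigma_*\vol$.

Choose smooth positive densities such that $\rho_0^j\to\rho_0$ uniformly and $\rho_1^j\to\rho_1$ weakly. Let $\mathcal T_j$ be their dual functionals and $(h_j,k_j)$ the maximizers. The pair $(\sqrt{hh_j},\sqrt{kk_j})$ is feasible. Comparing it with $(h_j,k_j)$ gives
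\[
\int(h-h_j)^2\ud\rho_0^j\le\mathcal T_j(h_j,k_j)-\mathcal T_j(h,k),
\]
and the right-hand side tends to $0$ by (a). By (b), $h_j=\max_y\cos_+(\cdot,y)/k_j(y)$. The $L^2$ bound on $h_j$ therefore bounds $1/k_j$ uniformly, so the $h_j$ are equi-Lipschitz. Hence $h_j\to h$ uniformly. Each $h_j$ is $C^1$ by assumption.

\textbf{Step 2: supporting functions.}
Let $p\in[p_0,p_1]$. By \eqref{EqFV}, $\log h(\exp_{\bar x}\xi)\ge\ip p\xi-C|\xi|^2$ for small $\xi$. So $\log h(\exp_{\bar x}\xi)-\ip p\xi+(C+1)|\xi|^2$ has a strict local minimum at $0$. Consequently there are points $x_j\to\bar x$ with $q_j=\nabla\log h_j(x_j)\to p$. Let $y_j$ attain the maximum defining $h_j(x_j)$. Then $q_j\in\bar I_{x_j}$, $y_j=Y(x_j,q_j)$, and
\[
h_j\ge h_j(x_j)\,\frac{\cos_+(\cdot,y_j)}{\cos_+(x_j,y_j)}.
\]
In the limit, $p\in\bar I_{\bar x}$ and $h\ge e^{m_p}$. Thus $\bar I_{\bar x}$ and $I_{\bar x}$ are convex, and $m_p\le\max(m_{p_0},m_{p_1})$ near $\bar x$.

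\textbf{Step 3: second order.}
Let $p_0\ne p_1$ lie in $I_{\bar x}$, let $\eta=p_1-p_0$, and let $\xi\perp\eta$. Along the curve $\exp_{\bar x}(s\xi+s^2\lambda\eta)$,
\[
m_p=s\ip p\xi+s^2\big(\lambda\ip p\eta-\tfrac12A(\bar x,p)(\xi,\xi)\big)+o(s^2).
\]
The first term is the same for all $p\in[p_0,p_1]$. Choose $\lambda$ so that the second one agrees at $p_0$ and $p_1$. Step~2 then shows that $A(\xi,\xi)$ lies above its chord on $[p_0,p_1]$. By \eqref{EqA}, $F(\xi,\xi)$ lies below its chord. Finally, \eqref{EqDiag} gives $\sec\ge1$.
\end{proof}

\subsection{Proof of the rigidity theorem}
We take $\delta=1$. Regularity on the unit sphere is stated in \cite[Section~2.3]{GGV}, and we recall why it holds. The constraint reads $h(x)k(y)\ge\ip xy$. So $h$ and $1/k$ are the support function and the radial function of a convex body with $0$ in its interior. The optimal plan couples normals with boundary points, and its marginals have densities bounded above and below. The surface area measure of the body therefore has the same property. As in the Minkowski problem, Caffarelli's theory \cite{Caf} shows that the body is strictly convex, so $h$ is $C^1$.

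Conversely, assume that $\WFR_1$ is regular. By Proposition~\ref{PrNec} and \eqref{EqRauch}, we have $\sec\ge1$ and $F\ge0$. Let $d(x,y)=\diam M>\pi/2$. By Berger's lemma \cite{CE}, every nonzero vector at $x$ makes an angle at most $\pi/2$ with some minimizing geodesic from $x$ to $y$. Since $\tc$ is continuous, the open cone
\[
E=\{q\in T_xM\setminus\{0\}:\tc(q/|q|)>\pi/2\}
\]
meets every open half-space $\{q:\ip q\xi>0\}$.

\textbf{Step 1: no cut point before $\pi/2$.}
The convex set $I_x$ contains $E$, so it lies in no affine half-space. Hence $I_x=T_xM$.

As $H(re)$ is nonincreasing in $r$, we may define, for $q=|q|e\neq0$,
\[
\Phi_\xi(q)=\lim_{\lambda\to\infty}\frac{F(\lambda q)(\xi,\xi)}\lambda=-|q|\lim_{r\uparrow\pi/2}H(re)(\xi,\xi)\in[0,+\infty].
\]
The function $\Phi_\xi$ is positively one-homogeneous and vanishes at $\pm\xi$. It is convex on the segments orthogonal to $\xi$ that avoid $0$.

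\textbf{Step 2: no conjugate point at $\pi/2$.}
Let $\mathcal N$ be the set of $q\ne0$ such that $\frac\pi2q/|q|$ is not a critical point of $\exp_x$. On $\mathcal N$, the formula $H\xi=-J'(0)$ shows that every $\Phi_\xi$ is finite and smooth. If $q\notin\mathcal N$, the same formula shows that $H(re)$ is unbounded as $r\uparrow\pi/2$. So $q\in\mathcal N$ exactly when $V_q=\{\xi:\Phi_\xi(q)<\infty\}$ is all of $T_xM$. Note that $V_q$ is a linear subspace, because $F\ge0$.

Let $q=q_0+q_1$, where $q_0,q_1\in\mathcal N$ are linearly independent. For $0<t<1$, the point $q$ lies on the segment from $q_0/t$ to $q_1/(1-t)$. By convexity, $V_q$ contains the hyperplane orthogonal to this segment. Two values of $t$ give two different hyperplanes, so $q\in\mathcal N$. Thus $\mathcal N\cup\{0\}$ is a convex cone. It contains $E$, so it equals $T_xM$.

\textbf{Step 3: $\Phi_\xi$ vanishes.}
Fix $\xi\ne0$ and set $\Phi_\xi(0)=0$. A one-homogeneous function that is convex on the hyperplane $\{\ip q\xi=1\}$ is convex on the half-space $\{\ip q\xi>0\}$. The same holds on the opposite half-space. By Step~2 the Hessian of $\Phi_\xi$ is continuous away from $0$, so it is nonnegative there. Thus $\Phi_\xi$ is convex along every line avoiding $0$, and by continuity along every line.

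A finite convex function that vanishes on the line $\R\xi$ is invariant under translation by $\xi$. Therefore
\[
\Phi_\xi(q)=\Phi_\xi(q+t\xi)=t\,\Phi_\xi(\xi+q/t)\xrightarrow[t\to\infty]{}D\Phi_\xi(\xi)\,q=0,
\]
because $\xi$ is a minimum point of $\Phi_\xi$.

\textbf{Step 4: conclusion.}
Let $e,\xi$ be orthonormal, let $\gamma(t)=\exp_x(te)$, and let $\xi_t$ be the parallel transport of $\xi$. The index lemma, applied to the field $\cos t\,\xi_t$, gives
\[
0=\Phi_\xi(e)\ge\int_0^{\pi/2}\big(\sec(\gamma',\xi_t)-1\big)\cos^2t\ud t .
\]
So all radial curvatures in the ball $B(x,\pi/2)$ equal $1$. Its metric is then $\mathrm dr^2+\sin^2r\,g_{S^{n-1}}$, and it has constant curvature $1$. The same holds for $B(y,\pi/2)$.

The closures of these two balls cover $M$. Indeed, suppose that $d(x,z)\ge\pi/2$. Berger's lemma and Toponogov's theorem give
\[
\cos d(y,z)\ge\cos d(x,y)\cos d(x,z)\ge0 .
\]
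Hence $M=S^n/\Gamma$, with $\Gamma$ acting freely. Since $\diam M>\pi/2$, some orbit of $\Gamma$ lies in an open hemisphere. Its normalized barycenter is a fixed point, so $\Gamma$ is trivial. \qed

\begin{remark}\label{RmSphere}
On a sphere of radius $R\in(1/2,1)$, with $\delta=1$, the obstruction is explicit. For a unit vector $\xi$ and $q\perp\xi$, the value $\Phi_\xi(\xi+q)$ is a fixed positive multiple of $|q|^2/\sqrt{1+|q|^2}$. This function is not convex for large $|q|$. So the weak MTW condition fails near the distance $\pi/2$, although the strong condition holds near the diagonal.
\end{remark}

\section{From a uniform Ma-Trudinger-Wang condition to smoothness}\label{SecSmooth}

The matrix $A$ is unbounded near conjugate cut points. The following condition asks the MTW tensor to grow with it.

\begin{definition}
The cost $c_\kappa$ satisfies the \emph{uniform MTW condition} if, for every $L$, there are $\theta,C>0$ such that
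\begin{equation}\label{EqU}
\Sg_\kappa(\xi,\eta)\ge\theta\big(|\xi|^2+|A\xi|^2\big)|\eta|^2-C\ip\xi\eta^2
\end{equation}
for all $x$, all $p\in I_x$ with $|p|\le L$, and all $\xi,\eta\in T_xM$.
\end{definition}

\begin{proposition}\label{PrSmooth}
\begin{itemize}
\item[(i)] If $\kappa>0$ and $c_\kappa$ satisfies the uniform MTW condition, then $\WFR_\delta$ is smooth on $M$.
\item[(ii)] If $c_0$ satisfies this condition for $g$, then so does $c_\kappa$ for all small $\kappa\ge0$ and all smooth metrics $C^4$-close to $g$.
\end{itemize}
\end{proposition}

Related weighted conditions appear in \cite{LV,FRV2}, and the tensor is extended up to conjugate points in \cite{FRV2}. The continuity method and the maximum principle below follow the scheme of \cite{MTW,DG}.

\subsection{Extension to conjugate points}
Fix $L$, and let $K_L$ be the compact set of $(x,p)$ with $p\in\bar I_x$ and $|p|\le L$. By Hessian comparison there is $N>1$ such that $A\le N-1$ wherever $A$ is defined on $K_L$. Put $S=(N-A)^{-1}$. We write $S_\eta$ and $S_{\eta\eta}$ for its derivatives with respect to $p$ in the direction $\eta$.

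\begin{lemma}\label{LemExt}
The matrix $S$ extends smoothly to a neighborhood of $K_L$, and $|\det D_pY|/\det S$ extends to a smooth positive function. If \eqref{EqU} holds, there are $\varepsilon,\theta>0$ such that on $K_L$, for all unit vectors $\eta,\zeta$,
\begin{equation}\label{EqK}
2\ip{(S+\varepsilon)^{-1}S_\eta\zeta}{S_\eta\zeta}-\ip{S_{\eta\eta}\zeta}\zeta+\varepsilon^{-1}\ip{S\zeta}\eta^2\ge\theta .
\end{equation}
Conversely, \eqref{EqK} implies \eqref{EqU}.
\end{lemma}

\begin{proof}
Differentiating $Y(x,-\nabla_xc_\kappa(x,y))=y$ gives $D_xY=D_pY\,A$, where $D_x$ is the horizontal derivative. Let $Z=ND_pY-D_xY=D_pY\,(N-A)$. Since $N-A\ge1$, every covector $\omega$ satisfies
\[
|\omega D_pY|+|\omega D_xY|\le(N+2)|\omega Z|.
\]
This inequality extends to $K_L$ by continuity. As $Y:TM\to M$ is a submersion, $Z$ is invertible near $K_L$. The formula $S=Z^{-1}D_pY$ proves the first assertion.

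Put $\zeta=(N-A)\xi$. Then $|\zeta|^2$ is comparable to $|\xi|^2+|A\xi|^2$, and $-A_{\eta\eta}=S^{-1}(2S_\eta S^{-1}S_\eta-S_{\eta\eta})S^{-1}$. Up to a change of constants, \eqref{EqU} is therefore equivalent to
\begin{equation}\label{EqU2}
2\ip{S^{-1}S_\eta\zeta}{S_\eta\zeta}-\ip{S_{\eta\eta}\zeta}\zeta+C\ip{S\zeta}\eta^2\ge2\theta
\end{equation}
for unit $\eta,\zeta$ and $p\in I_x$, $|p|\le L$. The converse assertion follows from $S^{-1}\ge(S+\varepsilon)^{-1}$.

Assume \eqref{EqU2}, and suppose that \eqref{EqK} fails along a sequence $\varepsilon\to0$. Pass to a limit $(x,p,\eta,\zeta)$. Then $\ip{S\zeta}\eta=0$, and for every vector $b$,
\[
4\ip{S_\eta\zeta}b-2\ip{Sb}b-\ip{S_{\eta\eta}\zeta}\zeta\le\theta .
\]
It follows that $S_\eta\zeta\perp\ker S$. So $S_\eta\zeta=Sb_0$ for some $b_0$, and $2\ip{Sb_0}{b_0}-\ip{S_{\eta\eta}\zeta}\zeta\le\theta$.

Now evaluate at $(1-t)p\in I_x$. There $S_\eta\zeta=Sb_0+O(t)$. Moreover $S^{-1}=O(1/t)$, because $(\mathrm d\exp_x)^{-1}$ has at most simple poles along a ray. So the left-hand side of \eqref{EqU2} converges, as $t\to0$, to a number at most $\theta$. This is a contradiction.
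\end{proof}

\subsection{Proof of Proposition~\ref{PrSmooth}}
For (ii), take $L>\diam M$. Limits of minimizing geodesics are minimizing, so the perturbed sets $\bigcup_x\bar I_x$ lie in any given neighborhood of $K_L$. The same $N$ can be used for all of them. The map $Y$ varies continuously in $C^3$, so $S$ varies continuously in $C^2$. Thus \eqref{EqK} persists, with $\theta/2$ in place of $\theta$.

For (i), given $u\in C^2(M)$, let $\varphi(x)=Y(x,\nabla u(x))$ and $W=\nabla^2u+A(x,\nabla u)$. Then $D\varphi=D_pY\,W$. Call $u$ \emph{nondegenerate} if $\nabla u(x)\in I_x$ for all $x$, $W>0$, and $\varphi$ is a diffeomorphism. This condition is open in $C^2$. For such $u$, a minimum point of $u+c_\kappa(\cdot,y)$ must be $\varphi^{-1}(y)$. Hence
\begin{equation}\label{EqSupp}
u(x)+c_\kappa(x,\varphi(x))\le u(x')+c_\kappa(x',\varphi(x))\qquad\text{for all }x,x'.
\end{equation}
Set $z_0=-2\kappa u$ and $z_1\circ\varphi=2\kappa(u+c_\kappa(\cdot,\varphi))$. By (c), this pair is optimal if
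\begin{equation}\label{EqMA}
|\det D_pY|\,\det W=\frac{\rho_0}{\rho_1\circ\varphi}\,e^{4\kappa u}\big(1+\kappa|\nabla u|^2\big),
\end{equation}
which is the Monge-Amp\`ere equation of \cite{GGV}. We first estimate its smooth nondegenerate solutions.

\textbf{Step 1: first order.}
At an extremum of $u$ we have $\varphi(x)=x$ and $W=\Id+\nabla^2u$. This gives $4\kappa|u|\le\max|\log(\rho_0/\rho_1)|$. Taking $x'=\varphi(x)$ in \eqref{EqSupp} bounds $c_\kappa(x,\varphi(x))$. So $|\nabla u|\le L$ for a controlled $L$. By Lemma~\ref{LemExt}, equation \eqref{EqMA} takes the form
\begin{equation}\label{EqMA2}
\log\det W+\log\det S=\psi(x,u,\nabla u),
\end{equation}
where $\psi$ has controlled $C^2$ norm. Put $B=S^{-1}\ge1$. Then $W+B=\nabla^2u+N$, and in particular $\nabla^2u\ge-N$.

\textbf{Step 2: second order.}
Let $\Lambda$ be the maximum of $\nabla^2u(\eta,\eta)$ over unit vectors, attained at $(x,\eta)$. Then $\nabla^2u\,\eta=\Lambda\eta$. We may assume that $\Lambda$ is large. Primes will denote derivatives at $t=0$ along $\exp_x(t\eta/\Lambda)$, in a parallel frame. Maximality and the Ricci identities give
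\[
(\nabla u)'=\eta,\qquad(\nabla u)''=O(\Lambda^{-2}),\qquad(\nabla^2u)''\le C\Lambda^{-1}\Id .
\]
Hence $\psi''=O(1)$, $S'=S_\eta+O(\Lambda^{-1})$ and $S''=S_{\eta\eta}+O(\Lambda^{-1})$. So \eqref{EqK} holds with $S',S'',\theta/2$ in place of $S_\eta,S_{\eta\eta},\theta$. We use this twice.

First, it gives $-A''=B(2S'BS'-S'')B\ge\frac\theta2B^2-\varepsilon^{-1}\eta\otimes\eta$.

Second, diagonalize $S$, with eigenvalues $s_i\in(0,1]$. Put $\alpha_i=1/s_i$ and $\beta_i=1/(s_i+\varepsilon)$. Then $S''_{ii}\le2\sum_j\beta_j(S'_{ij})^2+s_i^2/\varepsilon$, and therefore
\[
(\log\det S)''\le\frac n\varepsilon+\sum_{i,j}(S'_{ij})^2(\alpha_i\beta_j+\alpha_j\beta_i-\alpha_i\alpha_j)\le C .
\]
The last inequality holds because the bracket equals $\beta_i\beta_j-(\alpha_i-\beta_i)(\alpha_j-\beta_j)\le\varepsilon^{-2}$.

Differentiate \eqref{EqMA2} twice and use $(\log\det W)''\le\tr(W^{-1}W'')$. We obtain
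\[
\tfrac\theta4\tr(W^{-1}B^2)\le C+\varepsilon^{-1}\ip{W^{-1}\eta}\eta .
\]
Since $(\Lambda+N)\eta=W\eta+B\eta$, we also have
\[
(\Lambda+N)^2\ip{W^{-1}\eta}\eta\le2(\Lambda+N)+2\tr(W^{-1}B^2).
\]
For large $\Lambda$ these inequalities give $\tr(W^{-1}B^2)\le C$, so that $W\ge B^2/C$. But $\det W=e^\psi\det B$. It follows that $\det B\le C$, and then that $B$ and $W$ are bounded at $x$. This bounds $\Lambda$.

Now $W+B\le C$ on all of $M$. With \eqref{EqMA2}, this yields $S\ge1/C$ and $1/C\le W\le C$.

\textbf{Step 3: continuity method.}
Replace $\rho_1$ by $(1-t)\rho_0+t\rho_1$. Consider the set of $t\in[0,1]$ for which \eqref{EqMA} has a smooth nondegenerate solution. It contains $0$, with $u=0$. It is open, since the linearization of \eqref{EqMA2} is elliptic with zero order coefficient $-4\kappa$.

It is also closed. By Step~2, the equation is uniformly elliptic and concave, and it stays away from conjugate points. The Evans-Krylov and Schauder estimates \cite[Chapters~6 and~17]{GT} bound all derivatives of $u$. A limit of solutions satisfies \eqref{EqSupp}, $S>0$ and $W>0$. So $x$ and $\varphi(x)$ are joined by a unique minimizing geodesic, along which they are not conjugate. This means that $\nabla u(x)\in I_x$. Finally, $\varphi$ is a local diffeomorphism homotopic to the identity, hence a diffeomorphism. We conclude that \eqref{EqMA} is solvable at $t=1$. \qed

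\section{The Ma-Trudinger-Wang tensor of the cone: dependence on the scale}\label{SecCone}

Let $\cone_\delta(M)$ be $M\times(0,\infty)$ with the metric $\kappa t^2g+\mathrm dt^2$. Curvature conditions on the cone refer to its squared distance, at the pairs lying over $x$ and $\exp_x(re)$ with $r<\min(\tc(e),\pi\delta)$.

\begin{theorem}[Change of scale]\label{ThCone}
Assume that $\cone_\delta(M)$ satisfies the weak MTW condition. Then:
\begin{itemize}
\item[(i)] $\cone_\delta(M)$, all the cones $\cone_{\delta'}(M)$ with $\delta'\ge2\delta$, and $M$ itself have nonnegative cross-curvature;
\item[(ii)] $\WFR_{\delta'}$ is smooth on $M$ for every $\delta'>2\delta$.
\end{itemize}
\end{theorem}

The cone over the sphere of radius $\delta$ is flat, so (i) contains the theorem of Kim and McCann on round spheres \cite{KM2}. By Remark~\ref{RmSphere}, the same example shows that the factor $2$ cannot be lowered. Synthetic versions of nonnegative cross-curvature are studied in \cite{LPZ,LTV}.

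For $q=|q|e$ and $\ct_\kappa r=\sigma/|q|$, define
\[
\hat F_\kappa(q,\sigma)=\sigma\Pi-|q|H(re).
\]
This function is one-homogeneous, and $\hat F_\kappa(\cdot,1)=F$. Consider a line in the variables $(q,\sigma)$ along which $(r,e)$ has velocity $(\dot r,w)$, with $w\perp e$. By homogeneity, the second derivative of $\hat F_\kappa(\xi,\xi)$ along this line has the form $|q|Q_\kappa$, where $Q_\kappa$ depends only on $(r,e,\xi,\dot r,w)$. We abbreviate
\[
\tau=\ct_\kappa r,\qquad a=\sn_\kappa r\cs_\kappa r,\qquad b=\sn_\kappa^{-2}r .
\]
In particular,
\begin{equation}\label{EqSQ}
\Sg_\kappa(\xi,\eta)=|p|\,Q_\kappa\qquad\text{for }\eta=|p|\big(a^{-1}\dot r\,e+w\big).
\end{equation}

\begin{lemma}\label{LemCone}
For $\cone_\delta(M)$, the weak MTW condition and nonnegative cross-curvature are both equivalent to $Q_\kappa\ge0$. Moreover, for all $\kappa\ge0$,
\begin{equation}\label{EqQ}
Q_\kappa=Q_*+\mu^2\big(2\tau\dot r^2+a|w|^2\big)+2\tau\big(\xi_0^2|w|^2-\ip\xi w^2\big)+4b\,\dot r\,\xi_0\ip\xi w,
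\end{equation}
where $Q_*$ does not depend on $\kappa$.
\end{lemma}

\begin{proof}
For the first assertion we may take $\delta=1$. Half the squared distance from $(x,t)$ to $(y,s)$ is $\frac12(t^2+s^2)-ts\cos r$. At $t=1$, minus its gradient is $(q,\sigma-1)$, where $q=s\sin r\,e$ and $\sigma=s\cos r$. The Hessian of a function $t\phi(x)$ at $t=1$ is $\nabla^2\phi+\phi g$, and it has no radial components. So the Hessian of the cost, evaluated at $(\xi,\xi_t)$, is
\[
|\xi|^2+\xi_t^2-\hat F_1(q,\sigma)(\xi,\xi).
\]
The cross-curvature is therefore $|q|Q_1$, and it does not involve $\xi_t$. When $\dot\sigma\ne0$, the orthogonality relation $\ip\xi{\dot q}+\xi_t\dot\sigma=0$ can be met by the choice of $\xi_t$. The case $\dot\sigma=0$ follows by continuity.

For \eqref{EqQ}, use homogeneity to arrange that $|q|=1$ and $\dot q=w$. Then $|q|$ has derivatives $0$ and $|w|^2$, and $\ddot e=-|w|^2e$. Differentiating $\ct_\kappa r=\sigma/|q|$ gives $\dot\sigma=-b\dot r$ and $\ddot r=2\tau\dot r^2+a|w|^2$. In the second derivative of $-|q|H(\xi,\xi)$, only the term $\mu^2\ddot r$ depends on $\kappa$. The second derivative of $\sigma(|\xi|^2-\ip\xi e^2)$ gives the last two terms.
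\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCone}]
Take $\delta=1$. We have $Q_1\ge0$, so $\sec\ge1$ by \eqref{EqDiag}. Hence $\tc\le\pi$, and $|\ip\xi w|\le\mu|w|\sin r$ by \eqref{EqRauch}. From \eqref{EqQ},
\[
Q_{1/4}-Q_1=\tan\frac r2\,\Big(\mu^2\dot r^2+\xi_0^2|w|^2-\frac{2\dot r\xi_0\ip\xi w}{\sin r}+\mu^2|w|^2\sin^2r-\ip\xi w^2\Big)\ge0 .
\]
Now let $0<\kappa\le1/4$. Then $\sin r\le\sn_{4\kappa}r=a$, so $|\ip\xi w|\le a\mu|w|$. Put $\tau_1=-\partial_\kappa\tau>0$, $b_1=\partial_\kappa b>0$ and $a_1=-\partial_\kappa a$. Formula \eqref{EqQ} gives
\[
-\partial_\kappa Q_\kappa\ge2(\tau_1-ab_1)\big(\mu^2\dot r^2+\xi_0^2|w|^2\big)+(a_1-2a^2\tau_1)\,\mu^2|w|^2 .
\]
With $t=2\sqrt\kappa\,r\in(0,\pi)$, one computes
\[
\tau_1-ab_1=\frac{t(2+\cos t)-3\sin t}{4\sqrt\kappa\,\sin^2(t/2)},\qquad
a_1-2a^2\tau_1=\frac{(2+\cos t)\sin t-t(1+2\cos t)}{4\kappa^{3/2}} .
\]
Both numerators vanish at $0$. Their derivatives are $4\sin\frac t2\,(\sin\frac t2-\frac t2\cos\frac t2)$ and $2\sin t\,(t-\sin t)$, which are positive. So $Q_\kappa\ge0$ for $0\le\kappa\le1/4$, and (i) follows.

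For (ii), fix $0<\kappa<1/4$. By \eqref{EqDiag} and continuity, \eqref{EqU} holds for $r\le r_0$ if $r_0$ is small. For $r\ge r_0$, integrate the inequality above from $\kappa$ to $1/4$ and use \eqref{EqSQ}. This gives
\[
\Sg_\kappa(\xi,\eta)\ge c\big(\mu^2|\eta|^2+\xi_0^2|\Pi\eta|^2\big).
\]
We also have $|\xi|+|A\xi|\le C(\mu+|\xi_0|)$ and $|\xi_0\ip\eta e|\le|\ip\xi\eta|+\mu|\eta|$. Hence \eqref{EqU} holds, and Proposition~\ref{PrSmooth} applies.
\end{proof}

\begin{corollary}[Spheres]
On the round sphere of radius $R$ and dimension $n\ge2$, $\WFR_\delta$ is regular if and only if $R\le\delta/2$ or $R=\delta$.
\end{corollary}

\begin{proof}
For $R>\delta/2$ this is Theorem~\ref{ThRigid}. For $R<\delta/2$, apply Theorem~\ref{ThCone} to the flat cone $\cone_R(M)$. For $R=\delta/2$, we have $I_x=T_xM$ and $F(p)(\xi,\xi)=\kappa|p\wedge\xi|^2$, so \eqref{EqU} holds.
\end{proof}

\section{Regularity on positively curved biquotients}\label{SecBiq}

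Let $G$ be a compact connected Lie group with a bi-invariant metric. Let $U\subset G\times G$ be a closed subgroup, acting by $(u_1,u_2)\cdot h=u_1hu_2^{-1}$. We assume that this action is free modulo its kernel. The quotient $M=G/\!/U$, with the metric for which $\varpi:G\to M$ is a Riemannian submersion, is called a \emph{biquotient}.

\begin{theorem}[Biquotients]\label{ThBiq}
For a biquotient $M$ of dimension at least $2$, the following are equivalent:
\begin{itemize}
\item[(i)] $M$ has positive sectional curvature;
\item[(ii)] $\WFR_\delta$ is regular on $M$ for some $\delta$;
\item[(iii)] $\WFR_\delta$ is smooth on $M$ for all large $\delta$;
\item[(iv)] $\cone_\delta(M)$ satisfies the weak MTW condition for all large $\delta$;
\item[(v)] the squared distance of $M$ satisfies the strong MTW condition.
\end{itemize}
In this case, (iii) and (v) also hold for all smooth metrics in a $C^4$-neighborhood of the given one.
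\end{theorem}

Shrinking a bi-invariant metric along a closed subgroup $K$ produces the quotient $(G\times K)/K$. The theorem therefore covers the classical positively curved metrics on the Berger, Wallach, Aloff-Wallach, Eschenburg and Bazaikin spaces, see \cite{Ziller}. The Aloff-Wallach spaces alone give infinitely many homotopy types of simply connected $7$-manifolds \cite{AW}.

Nonnegativity of the cross-curvature of biquotients is due to Lebedeva, Petrunin and Zolotov \cite{LPZ}. We need a strict bound that remains uniform up to the cut locus. We bound the cross-curvature from below by Lie brackets. If these vanish, we follow the corresponding $c$-segment to infinity, far beyond the cut locus, and find a flat plane there.

\subsection{Brackets of horizontal vectors}
We identify the tangent spaces of $G$ with its Lie algebra by left translation. The horizontal space at $h$ is
\begin{equation}\label{EqHor}
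\Hor_h=\{\zeta:\ \ip{\Ad_h\zeta}{X_1}=\ip\zeta{X_2}\ \text{ for all }(X_1,X_2)\in\operatorname{Lie}(U)\}.
\end{equation}
Whether $\zeta$ belongs to $\Hor_h$ thus depends on $h$ only through $\Ad_h\zeta$. In particular, $v\in\Hor_h$ implies $v\in\Hor_{h\exp v}$.

\begin{lemma}\label{LemBr}
Assume that $\sec_M>0$. There is $c>0$ with the following property. If $v,\eta\in\Hor_h$, $|v|\le\diam M$ and $\zeta\in\Hor_{h\exp v}$, then
\[
\sum_{j=0}^{\dim G-1}\big|[\eta,\ad_v^j\zeta]\big|^2\ge c\big(|\eta\wedge\zeta|^2+|v\wedge\zeta|^2|\eta|^2\big).
\]
\end{lemma}

\begin{proof}
Suppose that $\alpha,\beta\in\Hor_h$ are linearly independent and commute. By \eqref{EqHor}, the totally geodesic flat $h\exp(s\alpha+t\beta)$ is everywhere horizontal. It projects to a totally geodesic flat in $M$, which is impossible. This observation is classical, see \cite{Tapp}. By compactness,
\begin{equation}\label{EqFat}
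|[\alpha,\beta]|\ge c\,|\alpha\wedge\beta|\qquad\text{for all }h\in G\text{ and }\alpha,\beta\in\Hor_h .
\end{equation}

Normalize $|\eta|=|\zeta|=1$, and suppose first that the sum vanishes. By the Cayley-Hamilton theorem, $\ad_\eta$ annihilates all the vectors $\ad_v^j\zeta$. Hence $e^{\ad_v+s\ad_\eta}\zeta=e^{\ad_v}\zeta$ for every $s$. By \eqref{EqHor}, $\zeta$ is horizontal at every point $h_s=h\exp(v+s\eta)$. So is $\eta+v/s$. At a limit point of $h_s$ as $s\to\infty$, the commuting vectors $\eta$ and $\zeta$ are both horizontal. Thus $\eta=\pm\zeta$.

By compactness, it remains to treat the case where $\eta$ is within a small distance $\varepsilon$ of $\pm\zeta$. Let $v^\perp$ be the component of $v$ orthogonal to $\zeta$. Both $v^\perp$ and $\zeta$ lie in $\Hor_{h\exp v}$, so
\[
|\ad_\zeta^2v^\perp|\,|v^\perp|\ge|\ad_\zeta v^\perp|^2\ge c|v^\perp|^2 .
\]
Therefore $|[\eta,[v,\zeta]]|\ge(c-C\varepsilon)|v\wedge\zeta|$.

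Next, $\Hor_h$ is Lipschitz in $h$, and $v$ lies in both $\Hor_h$ and $\Hor_{h\exp v}$. Removing from $\zeta$ its component along $v$, we get
\begin{equation}\label{EqNear}
\operatorname{dist}(\zeta,\Hor_h)\le C|v\wedge\zeta| .
\end{equation}
With \eqref{EqFat} at $h$, this gives $|[\eta,\zeta]|\ge c|\eta\wedge\zeta|-C|v\wedge\zeta|$. The terms $j=0$ and $j=1$ now give the result.
\end{proof}

\subsection{A lower bound for the cross-curvature}
For $\kappa=0$ we have $p=re$, and we put $m=r\mu$.

\begin{proposition}\label{PrBiq}
On a positively curved biquotient there is $c>0$ such that, for all $p=re\in I_x$ and all $\xi,\eta\in T_xM$,
\begin{equation}\label{EqStar}
\Sg_0(\xi,\eta)\ge c\big(|\xi\wedge\eta|^2+r^2m^2|\eta|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $x=\varpi(h)$, and identify $T_xM$ with $\Hor_h$. For $v\in I_x$, the geodesic $h\exp(tv)$ minimizes beyond $t=1$. So the Hermitian operator $X=i\ad_v$ has norm less than $2\pi$. The Hessian at $h$ of $\frac12d_G(\cdot,h\exp v)^2$ is $A^G(v)=\frac X2\cot\frac X2$.

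\textbf{Step 1: reduction to $G$.}
This step is the O'Neill inequality of \cite{KM2}. The function
\[
\tfrac12d_G(\cdot,h\exp v)^2-\tfrac12d_M(\varpi(\cdot),\exp_xv)^2
\]
is nonnegative. It vanishes at the points $h\exp v\,\exp(-v+\zeta)$, for small $\zeta\in\Hor_{h\exp v}$. These points form a submanifold through $h$, with tangent vectors
\begin{equation}\label{EqLift}
\tilde\xi=\int_0^1e^{s\ad_v}\zeta\ud s,
\end{equation}
and $\varpi$ maps it diffeomorphically onto a neighborhood of $x$. Take the Hessian at $h$. For every $\tilde\xi$ projecting to $\xi$,
\[
A^G(v)(\tilde\xi,\tilde\xi)-A(x,v)(\xi,\xi)+\ip v{\nabla\mathrm d\varpi(\tilde\xi,\tilde\xi)}\ge0,
\]
with equality if $\tilde\xi$ has the form \eqref{EqLift}. Fix the lift $\tilde\xi$, and the corresponding $\zeta$, for which equality holds at $v=p$. As a function of $v$, the left-hand side is minimal at $p$, and its last term is linear. Hence
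\[
\Sg_0(\xi,\eta)\ge-D^2A^G[\eta,\eta](\tilde\xi,\tilde\xi).
\]
From now on $v=p$.

\textbf{Step 2: a sum of squares.}
Put $R_k=(1-X/2\pi k)^{-1}$ for integers $k\ne0$. Then $R_k\ge\frac12$. The partial fraction expansion of the cotangent reads $A^G=1+\sum_{k\ne0}(1-R_k)$, with symmetric summation. Differentiating twice gives
\[
-D^2A^G[\eta,\eta](\tilde\xi,\tilde\xi)=\sum_{k\ne0}\frac{2\,\ip{R_k[\eta,R_k\tilde\xi]}{[\eta,R_k\tilde\xi]}}{(2\pi k)^2}\ge\sum_{k\ne0}\big|[\eta,(2\pi k-X)^{-1}\tilde\xi]\big|^2 .
\]
Let $f(t)=\int_0^te^{s\ad_v}\zeta\ud s$. We have $f'=\zeta-iXf$, $f(0)=0$ and $f(1)=\tilde\xi$. An integration by parts gives $\int_0^1f(t)e^{2\pi ikt}\ud t=-i(2\pi k-X)^{-1}\tilde\xi$ for $k\neq0$. By Parseval's identity,
\[
\Sg_0(\xi,\eta)\ge\int_0^1|\beta(t)|^2\ud t,\qquad\beta(t)=[\eta,f(t)]-\int_0^1[\eta,f(s)]\ud s .
\]
The function $\beta$ solves $\chi(\partial_t)\partial_t\beta=0$, where $\chi$ is the characteristic polynomial of $\ad_v$. This equation is monic, of order $\dim G+1$, with bounded coefficients. By compactness, the $L^2$ norm of a solution controls its Cauchy data at $0$. Since $\beta^{(j+1)}(0)=[\eta,\ad_v^j\zeta]$, Lemma~\ref{LemBr} gives
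\[
\Sg_0(\xi,\eta)\ge c\big(|\eta\wedge\zeta|^2+|v\wedge\zeta|^2|\eta|^2\big).
\]

\textbf{Step 3: return to $M$.}
Consider the Jacobi field, parametrized on $[0,1]$, that vanishes at $\exp_xv$ and equals $\xi$ at $x$. By construction, its initial derivative is the projection of $\zeta$. So the component of $\zeta$ orthogonal to $v$ has length $m$, and $|v\wedge\zeta|=rm$. By \eqref{EqLift} and \eqref{EqNear}, $|\xi-\zeta|\le C|v\wedge\zeta|$. This proves \eqref{EqStar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThBiq}]
Clearly (iii) implies (ii). Each of (ii), (iv) and (v) implies (i), by Proposition~\ref{PrNec}, Lemma~\ref{LemCone} and \eqref{EqDiag}.

Assume (i). The Jacobi equation and \eqref{EqRauch} give
\begin{equation}\label{EqM}
0\le m-|\Pi\xi|\le Cr^2m .
\end{equation}
Hence $|A\xi|\le|\xi_0|+Cm\le C(|\xi|+rm)$. Since $|\xi\wedge\eta|^2=|\xi|^2|\eta|^2-\ip\xi\eta^2$, inequality \eqref{EqStar} implies the uniform MTW condition for $c_0$. Proposition~\ref{PrSmooth} now gives (iii) and (v), for the given metric and for nearby ones.

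It remains to prove (iv). Put $\eta=\dot re+rw$, so that $rQ_0=\Sg_0(\xi,\eta)$. The differences $r^{-1}-\tau$, $r-a$ and $b-r^{-2}$ are equal to $\kappa r/3$, $2\kappa r^3/3$ and $\kappa/3$ respectively, up to factors $1+O(\kappa r^2)$. Substituting in \eqref{EqQ},
\[
r(Q_0-Q_\kappa)=\tfrac{2\kappa}3\Big(|\xi\wedge\eta|^2+\big(m^2-|\Pi\xi|^2\big)|\eta|^2\Big)+O(\kappa^2r^2)\big(m^2|\eta|^2+\xi_0^2|\Pi\eta|^2\big).
\]
We have $|\xi_0||\Pi\eta|\le|\xi\wedge\eta|+m|\eta|$. By \eqref{EqM} and \eqref{EqStar}, the right-hand side is therefore at most $C\kappa\,rQ_0$. So $Q_\kappa\ge0$ for small $\kappa$, and Lemma~\ref{LemCone} concludes the proof.
\end{proof}

\section{Summary and future directions}
The regularity of WFR depends sharply on how the range of transport compares with the diameter. If the range is shorter, only the round sphere of radius $\delta$ is regular. If it is long enough, regularity holds on an open set of metrics on every positively curved biquotient. The set of regular scales need not be an interval, as spheres show.

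Several questions remain open. We do not classify the regular manifolds of diameter exactly $\pi\delta/2$. The scale in Theorem~\ref{ThBiq} comes from a compactness argument, and we have no explicit bound for it. Finally, Theorem~\ref{ThBiq} suggests asking whether every closed manifold that admits a metric of positive sectional curvature also admits one for which WFR is regular.

\end{document}
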